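# Non-negativity can remove the rank from the completion threshold of similarity matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Partially measured similarity matrices are often explained by a non-negative factorization $S=WW^\top$. Parameter counting suggests that the missing entries of a rank-$r$ matrix on $n$ items become determined only after about $nr$ observations. Here we show that, with exact data and an observed diagonal, non-negativity can remove the rank from this threshold. We construct rank-$r$ embeddings that are determined with high probability, among non-negative embeddings of any width, when each pair is observed with probability $(1+\varepsilon)\log n/(n-r)$. Thus $O(n\log n)$ random entries can determine a matrix of rank $0.99n$. For $r=o(n)$ the examples reach the connectivity threshold, below which no embedding of rank at least two is determined. Without non-negativity, every such matrix needs order $nr$ random entries. We also show that six rows and the diagonal can determine a matrix of full rank. Finally, $O(n\log n)$ random entries determine the activations of any rectified linear layer of fixed input dimension, provided its weights are sufficiently separated and lie in a fixed pointed cone, and its stimuli are drawn from all directions.

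## 1 Introduction

Many fields describe items through pairwise similarities, and few can afford to measure every pair. It therefore matters how many measurements fix the rest. Two bodies of theory bear on this question. Matrix completion shows that order $nr\log n$ random entries suffice for incoherent matrices of rank $r$, and are needed in the worst case (Candès and Tao, 2010; Ding and Chen, 2020; Hariri, 2026). The theory of non-negative factorization describes when a fully observed matrix has a unique factor (Huang et al., 2014; Krone and Kubjas, 2021; Dorrell et al., 2026). It also describes when a partial matrix has a completion with non-negative factors (Drew and Johnson, 1998; Kubjas and Metsälampi, 2026).

The two meet in the Similarity-Based Representation Factorization (SRF) of Mahner et al. (2026). SRF fits $S\approx WW^\top$ with $W\ge0$ to the diagonal and a sample of other entries, and chooses the rank by predicting held-out entries. Its authors observe that the training entries may already imply the held-out ones, which they call *information leakage*. They prove that $r$ independent landmark rows determine a rank-$r$ matrix. They also prove that $nr-\binom r2$ entries with a full-rank Jacobian determine a generic one locally. Their cross-validation scheme aims to avoid leakage by staying below a threshold of order $nr\,\mathrm{polylog}\,n$.

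Neither proof uses the constraint $W\ge0$, so it remains open how much earlier leakage can begin. Matrices of high rank can be completed when the estimator is told about further structure, such as a union of subspaces or an algebraic variety (Eriksson et al., 2012; Ongie et al., 2017). SRF is told only that its factor is non-negative. We know of no earlier result in which this alone gives exact recovery from a number of random entries that does not grow with the rank.

Here we determine the earliest point at which random entries can determine a non-negative embedding of rank $r\ge2$. It is $\Theta(n\log n)$ entries whenever $r/n$ is bounded away from one, and $(\frac12+o(1))n\log n$ entries when $r=o(n)$. We then show that the same mechanism operates in rectified linear layers responding to random stimuli.

## 2 Results

We say that the observations *determine* $W$ if every non-negative embedding that matches them equals $W$, up to reordering dimensions, splitting them into proportional copies, and adding zero columns (Methods). The competing embedding may have any width. In this situation every global minimizer of the SRF loss, at every width of at least $r$, predicts all held-out entries exactly.

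### 2.1 Six landmarks can determine a matrix of full rank

We first consider the observation pattern of the Nyström formula, which consists of the diagonal and a few complete rows. For every $n\ge6$ divisible by three, there is an invertible non-negative $n\times n$ embedding determined by six landmark rows (Theorem 1). Only $6n-21$ off-diagonal entries are observed. Its similarity matrix is positive definite, so without non-negativity every missing entry could be varied.

The example rests on rectification. A rectified linear combination of landmarks is the shortest non-negative vector having its similarities to the landmarks. If a combination is rectified with both signs, the squared lengths of the two halves have a known sum. Matching the diagonal then leaves no freedom in either half.

### 2.2 Random entries can leak at the connectivity threshold

A random mask contains no complete row. We therefore add *anchor* items, which are linear combinations of the landmarks and can stand in for them. This gives a fixed rank-$r$ embedding that is determined with high probability once the sampling rate satisfies

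$$p\ \ge\ (1+\varepsilon)\frac{\log n}{n-r}$$

(Theorem 2). For these examples, a sufficiently small inverse-polynomial error in the observations causes only an inverse-polynomial error in the completion (Proposition 3).

Two lower bounds hold for every matrix of rank $r\ge2$ (Proposition 4). No embedding is determined at $p\le(1-\varepsilon)\log n/n$. If non-negativity is dropped, unique completion with probability one half requires $p\ge(r-1)/(4n)$. For $r=0.99n$, non-negativity thus lowers the number of entries needed for the same matrix from order $n^2$ to order $n\log n$.

### 2.3 Every sparse embedding is part of one that leaks early

The construction can carry arbitrary sparse data. Take any non-negative embedding with at most $s$ nonzero loadings per item and no more dimensions than items. After adding at most twice as many items, the whole embedding is determined by $O(n\log n+ns\log s)$ random entries (Theorem 2 and the remark after it).

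### 2.4 Rectified linear layers leak without added items

Consider the activations $W_{i\kappa}=\max(0,a_\kappa^\top z_i)$ of $r$ units responding to $n$ random stimuli in a fixed dimension $k$. Assume that the stimulus directions have a density bounded below and that the weights lie in a fixed pointed cone. Assume also that the slopes of the weights along some direction differ pairwise by at least $C(\log n/n)^{1/(k-1)}$. Then, with high probability, $W$ has rank $r$ and $O(n\log n)$ random similarities determine it (Theorem 5). Stimuli that activate every unit serve as the anchors.

One example is rectified cosine tuning in the plane, with preferred directions evenly spaced on a fixed arc shorter than a half-circle. There $r$ can be of order $n/\log n$. Another is a layer of $r\le n^{1/(3k)}$ units with independent uniform weights in $[0,1]^k$.

## 3 Discussion

The leakage theorems of Mahner et al. give sufficient conditions, and our results do not contradict them. They show that the converse fails by the largest possible margin: for $r=o(n)$, leakage can begin as soon as the sampled graph is connected. Keeping a training set below $nr$ entries is therefore not, by itself, a guarantee against leakage.

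Exact zeros are essential, since a strictly positive embedding still needs order $nr$ entries (Proposition 4). Rectified activations supply such zeros, and SRF applies the linear kernel to features of this kind.

Our results concern global minimizers and do not show that an efficient algorithm finds them. We prove noise tolerance only for the explicit examples and only at inverse-polynomial levels. It remains open how many random entries are needed when $r/n\to1$, and whether the cone assumption in Section 2.4 can be weakened.

## 4 Methods

### 4.1 Observation model

An embedding is a matrix $W\in\mathbb R_{\ge0}^{n\times r}$. Its rows are written as column vectors $w_i$, and $S=WW^\top$. A mask is a graph $G$ on the items. A non-negative matrix $W'$ with $n$ rows and any number of columns is *consistent* if

$$\langle w_i',w_j'\rangle=S_{ij}\qquad\text{whenever } i=j \text{ or } ij\in G .$$

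A *splitting matrix* is a non-negative matrix $Q$ with $QQ^\top=I_r$. Its rows have disjoint supports. The mask *determines* $W$ if every consistent $W'$ equals $WQ$ for a splitting matrix $Q$. Then $W'W'^\top=S$, and $Q$ is a permutation when $W'$ has $r$ columns.

The random mask $G(n,p)$ contains each pair with probability $p$, independently of the other pairs and of $W$. "With high probability" means with probability tending to one as $n\to\infty$. We write $y_+=\max(y,0)$ and $y_-=\max(-y,0)$ entrywise.

### 4.2 Earlier results and ideas used

The proofs use two published results. First, $G(n,p)$ has an isolated vertex with high probability if $p\le(1-\varepsilon)\log n/n$ (Erdős and Rényi, 1959).

The second is Theorem 2 of Ding and Chen (2020). Let $M$ be an $h\times h$ matrix of rank $d$ whose two matrices of singular vectors have squared row norms at most $\mu d/h$, where $\mu d\ge2$. Observe its entries independently with probability at least $C_0\mu d\log(\mu d)\log h/h$, where $C_0$ is an absolute constant. Then, with probability tending to one as $h\to\infty$, $M$ is the unique completion of minimum nuclear norm.

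Several ideas are also borrowed. Lemma 1 rests on the standard description of rectification as projection onto the orthant. Sengupta et al. (2018) and Dorrell et al. (2026) derive rectified tuning from related optimization problems over similarities. Our use of anchors is a form of trilateration, and the moment arguments follow the classical style of Karlin and Studden (1966). Writing a sparse matrix as the positive part of a low-rank one follows Saul (2022), using a polynomial device from the study of sign rank (Alon et al., 1985).

# Supplementary Information

## A Leakage from a few landmarks

### A.1 Rectified rows

The embeddings in our upper bounds have rows $w_i=(A^\top z_i)_+$, where $A$ has few rows. Given a consistent $W'$, we call $A'$ a *matching frame* if

$$A'A'^\top=AA^\top,\qquad A'w_i'=Aw_i\quad\text{for all } i. \tag{1}$$

**Lemma 1 (Rectification).** *Let $w=(A^\top z)_+$ and $w'\ge0$. Suppose that $\|w'\|=\|w\|$, $A'A'^\top=AA^\top$ and $A'w'=Aw$. Then*

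$$\|w'-(A'^\top z)_+\|^2\ \le\ \|(A'^\top z)_+\|^2-\|w\|^2 . \tag{2}$$

*Moreover:*

*(a) if $w=A^\top z$, then $w'=A'^\top z$;*

*(b) if $A'=AQ$ for a splitting matrix $Q$, then $w'=Q^\top w$.*

*Proof.* Put $y=A'^\top z$. Since $w'\ge0$,

$$\langle w',y_+\rangle\ge\langle w',y\rangle=z^\top Aw=\|w\|^2 .$$

Expanding the left side of (2) gives the inequality. In case (a) we have $\|y\|=\|w\|$, so $\|w'-y\|^2=0$. In case (b) the rows of $Q$ are non-negative with disjoint supports, so $y_+=Q^\top w$ and the right side of (2) vanishes. ∎

### A.2 An embedding of full rank

**Theorem 1 (Landmarks).** *For every $r$ there is an invertible $B\in\mathbb R_{\ge0}^{r\times r}$ with at most eight landmark rows, such that the mask of all pairs containing a landmark determines $B$. Six landmarks suffice when $r\ge6$ is divisible by three. Every row of $B$ is the positive part of a linear combination of the landmarks, and the all-ones vector lies in their span.*

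*Proof.* For $r\le5$, take the identity matrix and make every row a landmark. For larger $r$ it is enough to treat $r=3(J+1)$ with $J\ge1$. The remaining cases follow by adjoining an identity block of size one or two whose rows are landmarks. In any consistent embedding those rows have supports disjoint from all other rows.

**Construction.** Arrange the columns in three blocks $\rho\in\mathbb Z/3$, each indexed by $0,\dots,J$. For a function $f$ on $[0,J]$, let $[f]_\rho$ have entries $f(0),\dots,f(J)$ in block $\rho$ and zeros elsewhere. The landmarks are

$$u_\rho=[J-x]_\rho,\qquad v_\rho=[x]_\rho .$$

For $t=1,\dots,J-1$, put $y_{\rho,t}=\big((J-t)v_\rho-tu_\rho\big)/J=[x-t]_\rho$. The other $3(J-1)$ rows are

$$b_{\rho,t}=(y_{\rho,t}-y_{\rho+1,t})_+=[(x-t)_+]_\rho+[(x-t)_-]_{\rho+1}.$$

Modulo the span of the landmarks, $[(x-t)_-]_\rho$ equals $[(x-t)_+]_\rho$. Hence $b_{\rho,t}-b_{\rho+1,t}+b_{\rho+2,t}$ equals $2[(x-t)_+]_\rho$ modulo that span. The functions $1$, $x$ and $(x-t)_+$ span all functions on $\{0,\dots,J\}$, so $B$ is invertible.

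**Every consistent embedding is rectified.** Let $B'$ be consistent, and use primes for its rows and their linear combinations. Its landmarks form a matching frame. Landmarks from different blocks are non-negative and orthogonal, so they have disjoint supports. It follows that

$$(y'_{\rho,t}-y'_{\rho+1,t})_+=(y'_{\rho,t})_++(y'_{\rho+1,t})_- ,$$

where the two terms are orthogonal. Summing squared norms around the cycle gives

$$\sum_\rho\|(y'_{\rho,t}-y'_{\rho+1,t})_+\|^2=\sum_\rho\|y'_{\rho,t}\|^2=\sum_\rho\|y_{\rho,t}\|^2=\sum_\rho\|b_{\rho,t}\|^2 .$$

The right sides of (2) for these three rows therefore sum to zero, and

$$b'_{\rho,t}=(y'_{\rho,t})_++(y'_{\rho+1,t})_- . \tag{3}$$

In particular, a column of $B'$ that vanishes on the landmarks is zero.

**The columns are the original ones.** Fix $\rho$. Each column on which $(u'_\rho,v'_\rho)$ is nonzero has these two entries equal to $\gamma(J-x,x)$, for a unique $\gamma>0$ and $x\in[0,J]$. Let $\nu$ be the measure that places mass $\gamma^2$ at $x$ for each such column.

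The Gram matrix of $u'_\rho,v'_\rho$ gives the integrals of $1$, $x$ and $x^2$ against $\nu$. By (3),

$$\big\langle b'_{\rho,t},(u'_\rho+v'_\rho)/J\big\rangle=\int(x-t)_+\,d\nu,\qquad \langle b'_{\rho,t},v'_\rho\rangle=\int x(x-t)_+\,d\nu .$$

All these quantities are fixed by the observations. They therefore agree with the integrals against counting measure on $\{0,\dots,J\}$. The integrands span the continuous piecewise quadratic functions on $[0,J]$ with integer breakpoints.

One such function is $\psi(x)=\{x\}(1-\{x\})$, where $\{x\}$ is the fractional part. It is non-negative and vanishes exactly at the integers, so $\nu$ is supported on the integers. Integrating the piecewise linear hat functions shows that each integer has mass one.

By (3), a column with parameters $(\gamma,x)$ is $\gamma$ times column $(\rho,x)$ of $B$. For each $(\rho,x)$ the numbers $\gamma^2$ sum to one. Hence $B'=BQ$ for a splitting matrix $Q$. ∎

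## B Leakage from random entries

### B.1 The upper bound

**Theorem 2 (Random masks).** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. Let $Y$ be a real $n_0\times r$ matrix of rank at most $k$, where $n_0=k=0$ is allowed. Let $n=n_0+r+h$, and suppose that $p\le1$ satisfies*

$$ph\ \ge\ (1+\varepsilon)\log n+C_\varepsilon(k+1)\log(k+2).$$

*Then there is an explicit $W\in\mathbb R_{\ge0}^{n\times r}$ of rank $r$, whose first $n_0$ rows are $Y_+$, that is determined by $G(n,p)$ with high probability.*

*In particular, whenever $(1+\varepsilon)\log n/(n-r)\le p\le1$, there is an embedding of rank $r$ that $G(n,p)$ determines with high probability.*

Before the proof, we show that anchors supply a matching frame.

**Lemma 2 (Anchors).** *Let $A\ge0$ have $K$ rows. Suppose that $ph\ge(1+\varepsilon)\log n+C'_\varepsilon K\log(K+1)$, with $C'_\varepsilon$ sufficiently large. There are $z_1,\dots,z_h\in\mathbb R^K_{\ge0}$ with the following property. If an embedding with $n$ rows contains the $h$ anchor rows $A^\top z_j$, then with high probability every $W'$ consistent on $G(n,p)$ has a matching frame.*

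*Proof.* Fix $\delta\in(0,1/10)$ with $(1-5\delta)(1+\varepsilon)>1$. Put $g=\lfloor\delta h/(3K)\rfloor$. Since $h\ge ph$, a large $C'_\varepsilon$ ensures that $g\ge1$, and hence that $g\ge\delta h/(6K)$ and $\delta h\ge1$.

For each $l\le K$, give a *class* of $3g$ anchors the $l$th coordinate vector as their $z_j$. Give every remaining anchor $j$ the vector $z_j=(1,j,\dots,j^{K-1})$. Any $K$ of these remaining vectors are linearly independent.

We may couple $G(n,p)$ so that it contains independent graphs $G_1\sim G(n,\delta p)$ and $G_2\sim G(n,(1-\delta)p)$.

**The first graph fixes the frame.** The probability that some two disjoint sets of $g$ anchors have no $G_1$-edge between them is at most

$$\binom hg^2e^{-\delta pg^2}\le\exp\Big(2g\log\frac{6eK}{\delta}-\delta pg^2\Big).$$

For large $C'_\varepsilon$ we have $\delta pg\ge\delta^2ph/(6K)\ge4\log(6eK/\delta)$. The bound is then at most $\exp(-\delta^2ph/(12K))$. This tends to zero, because $(\log n)/K+\log(K+1)\to\infty$ uniformly in $K$. Assume from now on that every two such sets are joined.

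The subgraph of $G_1$ on each class has a connected component of size at least $g$. Otherwise some union of components would have size between $g$ and $2g$, with no edge to the rest of the class. Choose such a component $T_l$ in class $l$.

Let $W'$ be consistent. Adjacent items $i,j\in T_l$ satisfy $\|w'_i-w'_j\|^2=\|w_i-w_j\|^2=0$. Let row $l$ of $A'$ be their common value. The sets $T_l$ are pairwise joined, so $A'A'^\top=AA^\top$.

Call a remaining anchor *good* if it has a $G_1$-neighbor in every $T_l$. Fewer than $g$ of them miss any given $T_l$. So at least $h-4gK\ge(1-2\delta)h$ anchors are good. A good anchor satisfies $A'w'_j=Aw_j$, and Lemma 1(a) gives $w'_j=A'^\top z_j$.

**The second graph reaches every item.** Condition on $G_1$. The number $X$ of good $G_2$-neighbors of a given item is binomial, with at least $(1-3\delta)h$ trials and success probability $(1-\delta)p$. Hence

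$$\Pr(X<K)\le\delta^{-K}\,\mathbb E\,\delta^X\le\exp\big(K\log(1/\delta)-(1-5\delta)ph\big)\le n^{-(1-5\delta)(1+\varepsilon)} .$$

With high probability every item $i$ thus has $K$ good neighbors $j$. For each of them,

$$z_j^\top A'w'_i=\langle w'_j,w'_i\rangle=\langle w_j,w_i\rangle=z_j^\top Aw_i .$$

These $z_j$ are linearly independent, so $A'w'_i=Aw_i$. ∎

*Proof of Theorem 2.* Take $B$ from Theorem 1. Let the rows of $A$ be the landmarks of $B$ together with a basis of the row space of $Y$. Add multiples of the all-ones vector to the basis vectors so that $A\ge0$. This does not change the row space of $A$, and $A$ has $K\le k+8$ rows.

Form $W$ by stacking $Y_+$, $B$ and the anchors of Lemma 2. It has rank $r$, and every row has the form $(A^\top z_i)_+$.

On the event of Lemma 2, let $W'$ be consistent, with matching frame $A'$. Let $B'$ be the part of $W'$ corresponding to $B$. By Lemma 1(a), the landmarks of $B'$ are the corresponding rows of $A'$. By (1), $B'$ matches the similarities of $B$ on every pair containing a landmark. Theorem 1 now gives $B'=BQ$.

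Equation (1) also gives $A'Q^\top B^\top=AB^\top$. Since $B$ is invertible, $A'Q^\top=A$. Therefore

$$\|A'-AQ\|_F^2=\|A'\|_F^2-2\langle A'Q^\top,A\rangle+\|A\|_F^2=0 .$$

Lemma 1(b) yields $W'=WQ$. The last assertion is the case $n_0=k=0$, applied with $\varepsilon/2$. ∎

**Remark on sparse embeddings.** Let $w\in\mathbb R^r_{\ge0}$ have support $T$ with $|T|\le s$. Let $q$ be a polynomial of degree less than $s$ that interpolates $w$ on $T$. For sufficiently large $M$,

$$w(\kappa)=\Big(q(\kappa)-M\prod_{\tau\in T}(\kappa-\tau)^2\Big)_+\qquad(\kappa=1,\dots,r).$$

An embedding with $s$-sparse rows is therefore $Y_+$ for some $Y$ of rank at most $2s+1$. Taking $r\le n_0$ and $h=n_0$ gives the claim of Section 2.3. If the required $p$ exceeds one, stack $Y_+$, $B$ and $n_0$ rows that include the at most $r$ added rows of $A$, and observe every pair. This supplies a matching frame directly.

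### B.2 Stability under small errors

**Proposition 3 (Stability).** *There are absolute constants $C,c>0$ for which the following holds with high probability in Theorem 2 with $n_0=k=0$. If $W'\ge0$ matches every observed entry within $\eta\le1$, then every entry of $W'W'^\top$ is within $n^C\eta^c$ of the corresponding entry of $S$.*

*Proof.* Write $X\approx X'$ if $\|X-X'\|_F\le n^C\eta^c$, where the constants may change a bounded number of times. Here $K\le8$, and all $z_i$, $w_i$ and $w'_i$ have norm at most $n^C$. We may assume that $\eta$ is below a suitable fixed inverse power of $n$, since otherwise the claim holds after enlarging $C$. The proof of Lemma 1 shows that approximate hypotheses give (2) with an additive error $\approx0$, and give (a) and (b) approximately.

In Lemma 2, adjacent items of $T_l$ now satisfy $\|w'_i-w'_j\|^2\le4\eta$, and paths have length at most $n$. Define $A'\ge0$ by choosing one row from each $T_l$. Then $A'A'^\top\approx AA^\top$, and good anchors satisfy $w'_j\approx A'^\top z_j$. The Vandermonde matrices have order at most eight and integer entries at most $n^7$, so their inverses have norm at most $n^C$. Hence (1) holds approximately.

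The rows of $A'$ belong to at most five blocks, counting each identity row as a block. In each column, set to zero all entries outside the block of the largest entry. The square of a removed entry is at most its product with that largest entry. The total squared change is thus bounded by the inner products between rows of different blocks, which are $\approx0$. So (1) still holds approximately, and the blocks now have disjoint supports.

The proof of Theorem 1, with the rows of $A'$ as landmarks, now gives (3) and the integral identities approximately. The function $\psi$ and the hat functions are combinations of those integrands with coefficients at most $n^C$. Thus $\int\psi\,d\nu\approx0$, and each hat function has integral $\approx1$.

Since $\operatorname{dist}(x,\mathbb Z)\le2\psi(x)$, rounding every $x$ to the nearest integer changes $A'$ by $\approx0$ and leaves mass $\approx1$ at each integer. Rescale these masses, and the norms of the identity rows, to one. This shows that $A'\approx AQ$ for a splitting matrix $Q$. The approximate form of Lemma 1(b) gives $W'\approx WQ$. ∎

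### B.3 Lower bounds for every matrix

**Proposition 4 (Lower bounds).** *Let $W$ be a real $n\times r$ matrix of rank $r\ge2$, and let the mask be $G(n,p)$.*

*(a) If $W\ge0$ and $p\le(1-\varepsilon)\log n/n$, then with high probability there is a consistent $W'$ of width $r$ with $W'W'^\top\ne S$.*

*(b) The probability that $S$ is the only positive semi-definite completion of rank at most $r$ is at most $2pn/(r-1)$. If all entries of $W$ are positive, the same bound holds for the probability that the mask determines $W$.*

*Proof.* (a) Let $n'\ge2$ be the number of nonzero rows. With high probability the graph induced on them has an isolated vertex $i$. Along subsequences with bounded $n'$, this holds because $p\to0$. Along subsequences with $n'\to\infty$, it holds because $p\le(1-\varepsilon)\log n'/n'$.

We may replace $w_i$ by any non-negative vector of the same norm. Its inner product with another nonzero row is not constant over these choices.

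(b) Fix $r$ linearly independent rows. Let $R$ contain each item independently with probability $p$. At most $|R|$ of the fixed rows lie in $\operatorname{span}\{w_j:j\in R\}$. So one of them, $w_i$, lies in that span with probability at most $pn/r$.

The neighbors of $i$ are distributed as $R\setminus\{i\}$. Let $V$ be the span of their rows. By Markov's inequality, there are at least $r-1$ neighbors with probability at most $pn/(r-1)$. Outside an event of probability $2pn/(r-1)$, we therefore have $w_i\notin V$ and $\dim V^\perp\ge2$.

Rotating the component of $w_i$ in $V^\perp$ preserves all observations. The other rows span at least $r-1$ dimensions, so some $w_j$ with $j\ne i$ has a nonzero component in $V^\perp$. An arbitrarily small rotation then changes $S_{ij}$. A small rotation also preserves strict positivity. ∎

## C Leakage in rectified linear layers

**Theorem 5 (Rectified layers).** *Fix $k\ge2$, a unit vector $e\in\mathbb R^k$, a number $L\ge1$, and a probability density on the unit sphere that is bounded below by a positive constant. There is a constant $C$ with the following property. Let $A\in\mathbb R^{k\times r}$ have nonzero columns $a_1,\dots,a_r$, and suppose that*

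*(H1) $\|a_\kappa\|\le L\,a_\kappa^\top e$ for every $\kappa$;*

*(H2) for some unit vector $f\perp e$, the slopes $a_\kappa^\top f/a_\kappa^\top e$ differ pairwise by at least $\sigma$, where $\sigma\le1$ and $n\sigma^{k-1}\ge C\log n$;*

*(H3) the stimuli $z_1,\dots,z_n$ are nonzero, and their directions are independent with the given density.*

*Let $w_i=(A^\top z_i)_+$ and $p\ge C\log n/n$. With high probability, $W$ has rank $r$ and is determined by $G(n,p)$.*

Random stimuli do not come in exactly opposite pairs, so the summation used in Theorem 1 is unavailable. We replace it by a third difference, built from the following standard cubature fact.

**Lemma 3 (Cubature).** *The unit ball of $\mathbb R^k$ contains finitely many small balls with the following property. Any choice of one point from each carries a probability measure that agrees with the uniform measure on the unit ball on all polynomials of degree at most two.*

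*Proof.* Let $\Phi(z)$ list the monomials of degrees one and two. The mean of $\Phi$ lies in the interior of the convex hull of its values on the open ball. Otherwise a supporting hyperplane would give a nonzero polynomial that is non-negative on the ball and has mean zero. The mean therefore lies in the interior of the convex hull of finitely many of these values. This persists under small perturbations of the points. ∎

*Proof of Theorem 5.* Rescaling rows by positive numbers affects neither conclusion, so assume that $\|z_i\|=1$. All constants below depend only on the fixed data.

**A matching frame.** Call a stimulus an anchor if $\|z_j-e\|\le1/(2L)$. By (H1), anchors satisfy $w_j=A^\top z_j$. The law of large numbers gives the following with high probability, for constants $c>0$ and $L'\ge L$:

- there are $h\ge cn$ anchors;
- the sum of $z_jz_j^\top$ over the anchors is at least $chI$;
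- the cone generated by the anchors contains the ball of radius $1/L'$ around $e$.

Almost surely, any $k$ stimuli are linearly independent.

Let $Z$ have the anchor stimuli as rows. The anchor block of $S$ is $ZAA^\top Z^\top$. Its rank is at most $k$. Its column space lies in that of $Z$, so its matrix of singular vectors has squared row norms at most $1/(ch)$.

Sample the ordered pairs of anchors independently with probability $p/2$. This sample can be coupled to lie within $G(n,p)$ and the diagonal. By the theorem of Ding and Chen, with high probability the anchor block is its unique completion of minimum nuclear norm. A positive semi-definite completion with the correct diagonal has the same trace, and hence the same nuclear norm. So every consistent $W'$ reproduces the whole anchor block.

Given such a $W'$, define $A'$ by $A'^\top z_j=w'_j$ on $k$ anchors. Equality of the anchor blocks gives $A'A'^\top=AA^\top$, and gives $A'^\top z_j=w'_j$ for every anchor. For large $C$, with high probability every item has at least $k$ anchor neighbors. The last step of Lemma 2 then shows that $A'$ is a matching frame.

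Each column $a'$ of $A'$ has non-negative inner products with the anchor stimuli, because these are entries of $W'$. Therefore

$$\|a'\|\le L'\,a'^\top e. \tag{4}$$

**A function with prescribed signs.** Define

$$F(z)=\|(A^\top z)_+\|^2,\qquad F'(z)=\|(A'^\top z)_+\|^2,\qquad H=F'-F .$$

Both $F(z)+F(-z)$ and $F'(z)+F'(-z)$ equal $z^\top AA^\top z$, so $H$ is odd. By (2), $H(z_i)\ge0$, and equality forces $w'_i=(A'^\top z_i)_+$. By homogeneity, $H\ge0$ on positive multiples of stimuli and $H\le0$ on negative multiples.

**A third difference in each gap.** Along the line $f+te$, unit $\kappa$ becomes active at $t_\kappa=-a_\kappa^\top f/a_\kappa^\top e\in[-L,L]$. Order the units so that $t_1<\dots<t_r$, and put $\Delta=\sigma/5$. For $\kappa<r$ and $j=0,1,2,3$, let $D_j$ be the ball of radius $\Delta/(100L')$ centered at

$$m_j=f+\big(t_\kappa+(j+1)\Delta\big)e .$$

On all four balls the active units are exactly $1,\dots,\kappa$. There,

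$$F(z)=z^\top M_\kappa z,\qquad M_\kappa=\sum_{\lambda\le\kappa}a_\lambda a_\lambda^\top .$$

Scale and translate Lemma 3 to each $D_j$. Over all gaps this gives $O(r)$ small balls, and $r\le2L/\sigma+1=O(n)$. Each has radius of order $\sigma$ and a center of norm between $1/2$ and $L+2$. The ray through a random stimulus meets a given small ball with probability at least $c'\sigma^{k-1}$, and so does the opposite ray. By (H2) and a union bound, with high probability every small ball contains both a positive and a negative multiple of some stimuli.

We thus obtain probability measures $\mu_j$ on $D_j$ that have the uniform moments up to degree two. We choose $\mu_0,\mu_2$ on positive multiples of stimuli and $\mu_1,\mu_3$ on negative multiples. Define

$$\Lambda\varphi=\int\varphi\,d(\mu_3-3\mu_2+3\mu_1-\mu_0).$$

The mean of a quadratic polynomial over $D_j$ is a quadratic polynomial in $j$. So $\Lambda$ annihilates quadratic polynomials, and $\Lambda F=0$. The signs of $H$ now give

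$$\Lambda F'=\Lambda H\le0. \tag{5}$$

**Each competing unit contributes non-negatively.** Let $a'$ be a nonzero column of $A'$. Put

$$\ell(z)=\frac{a'^\top z}{\Delta\,a'^\top e},\qquad \xi=\ell(m_1).$$

By (4), $\ell$ is within $0.01$ of $\xi+j-1$ on $D_j$. There are three cases.

1. If $\xi<-1.01$, then $\ell<0$ on $D_0,D_1,D_2$. Hence $\Lambda\ell_+^2=\int\ell_+^2\,d\mu_3\ge0$.
2. If $\xi>0.01$, then $\ell>0$ on $D_1,D_2,D_3$. Since $\ell_+^2=\ell^2-\ell_-^2$, we get $\Lambda\ell_+^2=\int\ell_-^2\,d\mu_0\ge0$.
3. Otherwise choose $\xi_*\in[-1,0]$ within $0.01$ of $\xi$. On $D_j$, the function $\ell$ is within $0.02$ of $\xi_*+j-1$. The map $x\mapsto x_+^2$ is $5$-Lipschitz on the relevant range, and the coefficients of $\Lambda$ have absolute sum $8$. Therefore
$$\Lambda\ell_+^2\ge(\xi_*+2)^2-3(\xi_*+1)^2-0.8=0.2-2\xi_*(\xi_*+1)>0 .$$

The function $F'$ is a positive combination of the functions $\ell_+^2$. Comparing with (5), we see that case 3 never occurs and that $\Lambda H=0$. Thus every nonzero column of $A'$ has a constant sign on $D_2$, and $H$ vanishes on the support of $\mu_2$.

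**Recovering the units.** Let $M'_\kappa$ be the sum of $a'a'^\top$ over the columns that are positive on the ball $D_2$ of gap $\kappa$. Suppose that a positive multiple of $z_i$ lies in the support of $\mu_2$. Then $w'_i=(A'^\top z_i)_+$, and so

$$M'_\kappa z_i=A'w'_i=Aw_i=M_\kappa z_i .$$

The support of $\mu_2$ spans $\mathbb R^k$, because its second moment matrix is positive definite. Hence $M'_\kappa=M_\kappa$ for $1\le\kappa<r$. Set $M'_0=M_0=0$ and $M'_r=M_r=AA^\top$, corresponding to no columns and to all columns.

Since $a'^\top e>0$, the sets of columns defining $M'_\kappa$ increase with $\kappa$. Taking differences partitions the nonzero columns of $A'$ into $r$ groups, with

$$\sum_{a'\text{ in group }\kappa}a'a'^\top=a_\kappa a_\kappa^\top .$$

Each column in group $\kappa$ is therefore a multiple of $a_\kappa$. The multiplier is positive by (4) and (H1), and the squared multipliers sum to one. So $A'=AQ$ for a splitting matrix $Q$, and Lemma 1(b) gives $W'=WQ$.

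Finally, suppose that $W\gamma=0$. For $\kappa<r$, the vector $\sum_{\lambda\le\kappa}\gamma_\lambda a_\lambda$ is orthogonal to the support of the corresponding $\mu_2$. For $\kappa=r$, it is orthogonal to the anchor stimuli. All these partial sums thus vanish, so $\gamma=0$ and $W$ has rank $r$. ∎

**Remark on hypothesis (H2).** For $k=2$ and directions evenly spaced on a fixed arc shorter than a half-circle, $\sigma$ has order $1/r$. So (H2) allows $r$ of order $n/\log n$.

For independent uniform weights in $[0,1]^k$, (H1) holds with $e=(1,\dots,1)/\sqrt k$ and $L=\sqrt k$. For any fixed unit vector $f\perp e$, the slopes have bounded density. They are therefore separated by $\sigma=n^{-1/k}$ with probability $1-O(r^2n^{-1/k})$, which tends to one for $r\le n^{1/(3k)}$.
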